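# Cutoff for the Sinkhorn algorithm and the Sinkhorn flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn algorithm solves entropic optimal transport problems by relaxing a free marginal to its target. Srinivasan and Slotine showed that its continuous-time version, the Sinkhorn flow, dissipates free energy like a reversible Markov process. We ask whether these dynamics also have a *cutoff*: does the total variation error stay near 1 for a long time and then fall abruptly? For arbitrary costs and marginals, we prove a sharp logistic inequality which bounds the duration of the algorithm's fall by the inverse spectral gap of its iterates. For quadratic cost and log-concave marginals with two-sided Hessian bounds, we give criteria for cutoff in terms of the initial free energy $H_0$ and the dimension $d$. The flow has cutoff if and only if $H_0\to\infty$. As $d\to\infty$, the algorithm has cutoff whenever $H_0\gg d/\log^2 d$, and this order is optimal. The main step is a backward uniqueness estimate along Schrödinger bridges, which bounds the error of the algorithm from below on every instance. In particular, both dynamics have cutoff, with a bounded window, for every sequence of standardized marginals of growing dimension in this class.

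## 1. Introduction

Schrödinger's problem begins with a discrepancy. Independent Brownian particles in $\mathbb R^d$ are released with distribution $\mu$. One expects to find them later with distribution $\mu*\gamma_\varepsilon$, where $\gamma_\varepsilon$ is the heat kernel, but observes $\nu$ instead. The most probable explanation is the entropic optimal coupling of $\mu$ and $\nu$ [1, 2]. The Sinkhorn algorithm [3] finds it by starting from the expected coupling and correcting the two marginals in turn. The discrepancy to be removed is measured by the free energy
$$H_0=H(\mu*\gamma_\varepsilon\,|\,\nu),\tag{1}$$
where $H$ is relative entropy. As in thermodynamics, this quantity is often proportional to the number $d$ of degrees of freedom.

Upper bounds on the error of the algorithm are well developed. Polynomial rates hold for broad classes of unbounded costs [4], and the sharp general rate for matrices is known [5]. Exponential rates hold under convexity or transport assumptions [6, 7, 8, 9]; for the log-concave marginals considered below, the rate in [8] is dimension-free and has the optimal order in $\varepsilon$. The lower bounds we know of concern particular instances, such as Gaussian marginals [7] or specially constructed matrices [10]. These results leave open the shape of the convergence on a given high-dimensional instance.

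For Markov processes, that shape is often a *cutoff*: the total variation distance to equilibrium falls from nearly 1 to nearly 0 in a window much shorter than the preceding wait. Salez related cutoff to the *varentropy*, the variance of the log-likelihood ratio [11]. He proved it for nonnegatively curved diffusions satisfying the product condition, by bounding entropy dissipation below by varentropy [12]. Pedrotti and Salez treated the proximal sampler [13], and then bounded the window of a general Markov process by a non-equilibrium Poincaré constant [14]. Among nonlinear evolutions, cutoff is known for recombination [15] and for fast diffusion and porous medium equations [16].

The link with entropic transport comes from Srinivasan and Slotine [17]. They identify the Sinkhorn flow of [18] as a nonlocal gradient flow of free energy, with its own Dirichlet form. Their Corollary 1 bounds the dissipation below by a spectral gap times the variance of the chemical potential, and this variance is exactly the varentropy. We therefore ask: *does Sinkhorn relaxation have a cutoff?* To our knowledge, the question has not been raised before.

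An answer needs an upper bound on the window and a lower bound on the wait. The second is the harder one. The algorithm applies a smoothing kernel at each step, and can remove almost all of a large free energy at once.

The results are arranged in three parts. In the first, we bound the window of the algorithm by the inverse spectral gap of its iterates (Theorem 1 and Corollary 1). This is the Sinkhorn counterpart of [14]. In the second, for log-concave marginals with two-sided Hessian bounds, we prove that the entropy after $n$ half-steps satisfies
$$H_n\ge H_0\exp\!\Big(-Ce^{Cn}\big(1+\sqrt{d/H_0}\big)\Big)$$
on every instance (Theorem 2). This gives cutoff when $H_0\log^2H_0\gg d$, and an example shows that this order cannot be lowered (Theorem 3). In the third, we show that free energy, varentropy and dissipation are comparable along the flow. The flow consequently has cutoff exactly when $H_0\to\infty$ (Theorem 4). We close with consequences for iteration budgets and stopping rules.

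## 2. Background

### 2.1. Entropic optimal transport and the Sinkhorn algorithm

Let $\mu,\nu$ be probability measures on Polish spaces $X,Y$, let $c$ be a finite measurable cost, and let $\varepsilon>0$. Entropic optimal transport minimizes $\mathbb E_\pi[c]+\varepsilon H(\pi|\mu\otimes\nu)$ over couplings with marginals $\pi^X=\mu$ and $\pi^Y=\nu$.

Start from a probability measure $\pi_0$ with $\pi_0^X=\mu$ whose density with respect to $\mu\otimes\nu$ is $e^{-c/\varepsilon}$ times a positive function of $x$ and a positive function of $y$. We count half-steps:
$$d\pi_{n+1}=\frac{d\nu}{d\pi_n^Y}(y)\,d\pi_n\quad(n\text{ even}),\qquad d\pi_{n+1}=\frac{d\mu}{d\pi_n^X}(x)\,d\pi_n\quad(n\text{ odd}).$$
The free marginal and its target form the pair
$$(p_n,q_n)=(\pi_n^Y,\nu)\quad(n\text{ even}),\qquad (p_n,q_n)=(\mu,\pi_n^X)\quad(n\text{ odd}).\tag{2}$$
Set $\mathrm{err}_n=\|p_n-q_n\|_{\rm TV}\in[0,1)$ and $H_n=H(p_n|q_n)$.

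List $\pi_n,\pi_{n+1}$ with the even index first. Their density ratio depends on one coordinate only. Their marginals on that coordinate are $(p_n,q_n)$, and their marginals on the other are $(p_{n+1},q_{n+1})$. By data processing, $\mathrm{err}_n$ and $H_n$ are nonincreasing.

### 2.2. The Sinkhorn flow

The flow $\pi(t)$ has left marginal $\mu$ and conditional laws proportional to $e^{h_t(y)}\pi_0(dy|x)$, where [18]
$$\partial_th_t=-\log\frac{d\rho_t}{d\nu},\qquad \rho_t=\pi(t)^Y,\qquad h_0=0.\tag{3}$$
We write $\mathrm{err}(t)=\|\rho_t-\nu\|_{\rm TV}$ and $F(t)=H(\rho_t|\nu)$, so that $F(0)=H_0$.

### 2.3. Notation

We also use $X,Y$ for the coordinate random variables, and put $Q_\pi\phi=\mathbb E_\pi[\phi|X]$. The varentropy is $\mathcal V(p|q)=\mathrm{Var}_p(\log\frac{dp}{dq})$. The density of $\mathcal N(0,s\,\mathrm{Id})$ is $\gamma_s$. In matrix inequalities, scalars stand for multiples of the identity. A measure on Euclidean space has Poincaré constant at most $\kappa$ if $\mathrm{Var}\,\phi\le\kappa\,\mathbb E|\nabla\phi|^2$ for locally Lipschitz $\phi$.

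### 2.4. Definitions

**Definition 2.1 (Dirichlet form and spectral gap [17]).** For $\phi\in L^2(\pi^Y)$, let
$$\mathcal E_\pi(\phi)=\mathbb E_\pi(\phi-Q_\pi\phi)^2=\min_{\psi}\mathbb E_\pi\big(\phi(Y)-\psi(X)\big)^2.\tag{4}$$
The gap $\lambda(\pi)$ is the largest $\lambda\in[0,1]$ such that $\mathcal E_\pi(\phi)\ge\lambda\mathrm{Var}_\pi\phi$ for all such $\phi$. The number $1-\lambda(\pi)$ is the squared maximal correlation of $X$ and $Y$, so the gap is unchanged when the coordinates are exchanged.

**Definition 2.2 (Le Cam divergence).** Write $dp=(1+\sigma)dm$ and $dq=(1-\sigma)dm$, where $m=(p+q)/2$. Then $\Delta(p,q)=\mathbb E_m\sigma^2$. Since $\|p-q\|_{\rm TV}=\mathbb E_m|\sigma|$ and $|\sigma|\le1$,
$$\|p-q\|_{\rm TV}^2\le\Delta(p,q)\le\|p-q\|_{\rm TV}.\tag{5}$$

**Definition 2.3 (Cutoff).** Let $n_{\rm mix}(\delta)=\inf\{n:\mathrm{err}_n\le\delta\}$. Along a sequence of problems, the algorithm has *cutoff* if, for every $\delta\in(0,\frac12)$, $n_{\rm mix}(1-\delta)$ is eventually positive and
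$$n_{\rm mix}(\delta)/n_{\rm mix}(1-\delta)\to1.$$
The *window* is $n_{\rm mix}(\delta)-n_{\rm mix}(1-\delta)$. For the flow we use $t_{\rm mix}(\delta)=\inf\{t:\mathrm{err}(t)\le\delta\}$ in the same way.

### 2.5. Assumptions

Theorem 1 needs no further assumption. Theorems 2–4 use the following one.

**(A)** $X=Y=\mathbb R^d$, $c(x,y)=\frac12|x-y|^2$, and $\mu=e^{-U}$, $\nu=e^{-V}$ with $U,V$ smooth and
$$0<\alpha\le\nabla^2U,\ \nabla^2V\le\beta.$$
The initial coupling is Schrödinger's prior $\pi_0(x,y)=\mu(x)\gamma_\varepsilon(y-x)$.

Then $H_0$ is given by (1). The usual initialization proportional to $e^{-c/\varepsilon}\mu\otimes\nu$ produces the same $\pi_n$ for all $n\ge1$.

Under (A), $C$ denotes a constant depending only on $\alpha,\beta,\varepsilon$, which may change from line to line. These three parameters are fixed along sequences of problems. Rescaling space replaces $(\varepsilon,\alpha,\beta)$ by $(1,\varepsilon\alpha,\varepsilon\beta)$, so **we take $\varepsilon=1$ in all proofs under (A)** and in the rest of this subsection.

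We use the following standard facts. If a probability density $q=e^{-W}$ has $\nabla^2W\ge k>0$, then its Poincaré constant and covariance are at most $1/k$, and [19]
$$\frac k2W_2^2(p,q)\le H(p|q)\le\frac1{2k}\mathbb E_p\Big|\nabla\log\frac pq\Big|^2.\tag{6}$$
If also $\nabla^2W\le k'$, its covariance is at least $1/k'$ [20, Lemma 2]. For all probability measures, the Pinsker and Bretagnolle–Huber inequalities [21] state that
$$2\|p-q\|_{\rm TV}^2\le H(p|q),\qquad 1-\|p-q\|_{\rm TV}\ge\tfrac12e^{-H(p|q)}.\tag{7}$$

We also recall the propagation of Hessian bounds from [20, 6, 8]. Put
$$a=\sqrt{\alpha/\beta}\le1,\qquad b=\beta+1/a\ge1.$$
Let $\mathcal C$ be the convex set of functions with $a\le\nabla^2\Psi\le b$ in the sense of distributions. For $\Psi\in\mathcal C$, let $\Psi^\sharp(x)=\log\int e^{x\cdot y-\Psi(y)}dy$. Its Hessian is a covariance, so $1/b\le\nabla^2\Psi^\sharp\le1/a$. Since $\alpha+1/b\ge a$,
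$$\Psi\in\mathcal C\implies U+\Psi^\sharp\in\mathcal C\ \text{ and }\ V+\Psi^\sharp\in\mathcal C.\tag{8}$$

Call a probability density $\pi=e^{x\cdot y-\Phi(x)-\Psi(y)}$ *admissible* if $\Phi,\Psi\in\mathcal C$ are smooth. The constraint $\pi^X=\mu$ reads $\Phi=U+\Psi^\sharp$, and $\pi^Y=\nu$ reads $\Psi=V+\Phi^\sharp$. The prior has $\Psi=|y|^2/2$, so all iterates are admissible by (8). Our estimates use only that $\pi_0$ is admissible with left marginal $\mu$, and hold with the same constants for every such initial coupling.

## 3. Results

### 3.1. The width of the window

We first show that the Le Cam divergence $\Delta_n=\Delta(p_n,q_n)$ is controlled by the spectral gap at any distance from equilibrium.

**Theorem 1 (Logistic inequality).** *For any cost and marginals, and $\lambda=\min\{\lambda(\pi_n),\lambda(\pi_{n+1})\}$,*
$$\Delta_{n+1}\le\Delta_n-\lambda\,\Delta_n(1-\Delta_n).\tag{9}$$

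*Proof.* Let $n$ be even; the odd case follows by exchanging the coordinates. Put $m=(\pi_n+\pi_{n+1})/2$. Then $d\pi_n=(1+\sigma)dm$ and $d\pi_{n+1}=(1-\sigma)dm$ for a function $\sigma(y)$ with $\mathbb E_m\sigma=0$ and $\mathbb E_m\sigma^2=\Delta_n$.

The left marginals have densities $1\pm Q_m\sigma$ with respect to $m^X$, so $\Delta_{n+1}=\mathbb E_m(Q_m\sigma)^2$. Taking $\psi=Q_m\sigma$ in (4) for each of the two couplings gives
$$\Delta_n-\Delta_{n+1}=\mathbb E_m(\sigma-Q_m\sigma)^2\ge\frac{\mathcal E_{\pi_n}(\sigma)+\mathcal E_{\pi_{n+1}}(\sigma)}2\ge\lambda\,\frac{\mathrm{Var}_{\pi_n}\sigma+\mathrm{Var}_{\pi_{n+1}}\sigma}2.$$
The means of $\sigma$ under the two couplings are $\pm\Delta_n$. The last average is therefore $\Delta_n-\Delta_n^2$. ∎

**Corollary 1 (Window).** *If $\lambda(\pi_n)\ge\lambda>0$ for all $n$, then*
$$\mathrm{err}_{n+k}^2\le(1+\lambda)^{-k}\frac{\mathrm{err}_n}{1-\mathrm{err}_n},\qquad n_{\rm mix}(\delta)-n_{\rm mix}(1-\delta)\le\Big\lceil\frac{3\log(1/\delta)}{\log(1+\lambda)}\Big\rceil.\tag{10}$$
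*In particular, the algorithm has cutoff whenever $\lambda\,n_{\rm mix}(1/2)\to\infty$.*

*Proof.* By (9),
$$\frac{\Delta_{n+1}}{1-\Delta_{n+1}}\le\frac{\Delta_n}{1-\Delta_n}\cdot\frac{1-\lambda+\lambda\Delta_n}{1+\lambda\Delta_n}\le\frac1{1+\lambda}\cdot\frac{\Delta_n}{1-\Delta_n}.$$
Iterating and using (5) gives the first bound. Taking $n=n_{\rm mix}(1-\delta)$ gives the second. ∎

The gap can be bounded from the data by a standard variance decomposition. The resulting constants have the same form as those in the entropy estimates of [8].

**Lemma 1 (Uniform gap).** *We have $\lambda(\pi)\ge1/(1+\Lambda)$ in each of the following cases.*

1. *$\pi$ is an iterate, $\mu,\nu$ are densities on $\mathbb R^d$ with Poincaré constants at most $\kappa$, $c$ is $L$-Lipschitz in each variable, and $\Lambda=\kappa L^2/\varepsilon^2$.*
2. *(A) holds, $\pi$ is admissible with $\pi^X=\mu$ or $\pi^Y=\nu$, and $\Lambda=\sqrt{\beta/\alpha}\,/(\alpha\varepsilon)$.*

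*In both cases the window of the algorithm is at most $\lceil3(2+\Lambda)\log(1/\delta)\rceil$.*

*Proof.* By symmetry assume $\pi^X=\mu$, and by density take $\phi(y)$ bounded. In the first case $Q_\pi\phi$ is Lipschitz, and almost everywhere
$$\nabla Q_\pi\phi=-\varepsilon^{-1}\mathrm{Cov}(\phi,\nabla_xc\,|X),\qquad|\nabla Q_\pi\phi|^2\le L^2\varepsilon^{-2}\mathrm{Var}(\phi|X).$$
In the second case $\nabla Q_\pi\phi=\mathrm{Cov}(\phi,Y|X)$, so $|\nabla Q_\pi\phi|^2\le a^{-1}\mathrm{Var}(\phi|X)$.

In both cases the Poincaré inequality of $\mu$ gives $\mathrm{Var}_\mu(Q_\pi\phi)\le\Lambda\,\mathcal E_\pi(\phi)$. Now use $\mathrm{Var}_\pi\phi=\mathcal E_\pi(\phi)+\mathrm{Var}_\mu(Q_\pi\phi)$. The window bound follows from (10) and $1/\log(1+\lambda)\le1+1/\lambda$. ∎

**Remark 1 (Sharpness).** Under (A), take $\mu=\mathcal N(0,\mathrm{Id})$ and $\nu=\mathcal N(z,(1+\varepsilon)\mathrm{Id})$ with $z\ne0$. Every iterate is a translate of $\pi_0$, and
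$$\lambda=\frac\varepsilon{1+\varepsilon},\qquad H_n=(1-\lambda)^nH_0,\qquad\mathrm{err}_n=\mathrm{erf}\big(\sqrt{H_n}/2\big).$$
Since $\Delta_n\sim H_n/2$ as $n\to\infty$, the constant in (9) is optimal. For large $|z|$ and small $\varepsilon,\delta$, the window has order $\varepsilon^{-1}\log(1/\delta)$, as in Lemma 1.

**Remark 2.** We have $\|\pi_{k+1}-\pi_k\|_{\rm TV}=\mathrm{err}_k$. The distance from $\pi_n$ to its limit therefore lies between $\mathrm{err}_n$ and $\sum_{k\ge n}\mathrm{err}_k$. When $\lambda$ is bounded below, (10) shows that the couplings and the marginals have the same mixing times, up to an additive constant depending on $\delta$ and $\lambda$.

### 3.2. Backward uniqueness and cutoff for the algorithm

Assume (A) from now on. To bound the wait from below, we join the half-steps by Brownian bridges. A similar interpolation is used in [22] to obtain upper bounds for the proximal sampler.

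**Definition 3.1 (Bridge interpolation).** For even $n$ and $s\in[0,1]$, let $p_{n+s}$ and $q_{n+s}$ be the densities of
$$Z_s=(1-s)Y+sX+\sqrt{s(1-s)}\,G\tag{11}$$
when $(X,Y)$ has law $\pi_n$ and $\pi_{n+1}$ respectively. Here $G$ is an independent standard Gaussian vector. For odd $n$, exchange $X$ and $Y$ in (11), and use $\pi_{n+1}$ for $p$ and $\pi_n$ for $q$.

This extends (2) to all real $\tau\ge0$. With $u_\tau=\log(p_\tau/q_\tau)$, and expectations under $p_\tau$, put
$$H(\tau)=\mathbb E\,u_\tau,\quad\mathcal V(\tau)=\mathrm{Var}\,u_\tau,\quad I(\tau)=\mathbb E|\nabla u_\tau|^2,\quad J(\tau)=\mathbb E\|\nabla^2u_\tau\|_{\rm HS}^2.$$
Where $I>0$, the *frequency* is $N=J/I$.

Quotients of this kind are the classical tool for backward uniqueness and unique continuation in parabolic equations [23, 24, 25]. We apply that method to the vector field $\nabla u_\tau$ in the moving space $L^2(p_\tau)$. In this space the estimates involve only operator norms of Hessians, so they do not depend on $d$.

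**Lemma 2 (Evolution along the bridges).** *The functions $H,\mathcal V,I,J$ are continuous on $[0,\infty)$ and continuously differentiable off the integers. Moreover $J\le4b^2d$, and each $p_\tau$ has Poincaré constant at most $\kappa=1/a+2/(\alpha a^2)$. Off the integers,*
$$\dot H=-\tfrac12I,\qquad|\dot I+J|\le2bI,\qquad-\dot{\mathcal V}\le\mathcal V+(1+4b^2\kappa)I,\tag{12}$$
*and, where $I>0$,*
$$\dot N\le2bN+b^2.\tag{13}$$

*Proof.* **Poincaré inequality.** The coupling $\pi$ defining $p_\tau$ has even index, so its left marginal is $\mu$. For a test function $\phi(x,y)$,
$$\nabla Q_\pi\phi=Q_\pi\nabla_x\phi+\mathrm{Cov}(\phi,Y|X),\qquad|\mathrm{Cov}(\phi,Y|X)|^2\le\frac{\mathrm{Var}(\phi|X)}a\le\frac{Q_\pi|\nabla_y\phi|^2}{a^2}.$$
The variance decomposition then gives $\mathrm{Var}_\pi\phi\le\kappa\,\mathbb E_\pi|\nabla\phi|^2$. Since $\kappa\ge1$, the same constant works for $\pi\otimes\gamma_1$. The linear map (11) has squared norm $1-s+s^2\le1$, so the constant passes to $p_\tau$.

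**Hessian bounds.** Consider an interval $[n,n+1]$ with $n$ even, and index it by $s\in[0,1]$. The odd case is the same with the coordinates exchanged. The two couplings have potentials $(\Phi,\Psi)$ and $(\Phi,\tilde\Psi)$. Hence
$$p_s=e^{f_s+g_s},\qquad q_s=e^{\tilde f_s+g_s},\qquad u_s=f_s-\tilde f_s,$$
where
$$e^{f_s}=\gamma_s*e^{|\cdot|^2/2-\Psi},\qquad e^{\tilde f_s}=\gamma_s*e^{|\cdot|^2/2-\tilde\Psi},\qquad e^{g_s}=\gamma_1(0)^{-1}\,\gamma_{1-s}*e^{|\cdot|^2/2-\Phi}.$$
For $s>0$ we have $\nabla^2f_s=-s^{-1}+s^{-2}\Sigma$. Here $\Sigma$ is the covariance of a density whose potential has Hessian between $s^{-1}-1+a$ and $s^{-1}-1+b$. The covariance bounds of §2.5 give
$$-b\le\frac{a-1}{1-s+sa}\le-\nabla^2f_s\le\frac{b-1}{1-s+sb}\le b.$$
This also holds at $s=0$. Likewise the Hessians of $\tilde f_s$ and $g_s$ have operator norm at most $b$. Thus $\|\nabla^2u_s\|_{\rm op}\le2b$ and $J\le4b^2d$.

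**Regularity.** Locally uniformly in $s\in(0,1)$, the higher spatial derivatives of $f,\tilde f,g$ are bounded, being multiples of cumulants of strongly log-concave measures. The coupling $\pi$ has sub-Gaussian tails, because $\mu$ does and $\pi(\cdot|x)$ is strongly log-concave with Lipschitz mean. Hence $p_s$ has Gaussian decay. This justifies the differentiations and integrations by parts below.

At the endpoints, $u_s$ converges locally uniformly together with two derivatives. The Hessian bound and dominated convergence in (11) give the continuity of $H,\mathcal V,I,J$. The limits from the two sides of an integer agree, since they depend only on $(p_n,q_n)$.

**Evolution equations.** Put
$$w=\tfrac12\nabla(g-f),\qquad D=\partial_s+w\cdot\nabla,\qquad\mathcal L=\operatorname{div}\nabla+\nabla\log p\cdot\nabla.$$
The function $e^f$ solves the forward heat equation and $e^g$ the backward one. Therefore $\partial_sp=-\operatorname{div}(pw)$, and
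$$\frac d{ds}\mathbb E\phi=\mathbb E\,D\phi,\qquad\mathbb E[\phi\,\mathcal L\psi]=-\mathbb E[\nabla\phi\cdot\nabla\psi].$$
Both $f$ and $\tilde f$ solve $\partial_sf=\frac12\operatorname{div}\nabla f+\frac12|\nabla f|^2$. Subtract the two equations and then take a gradient. With $v=\nabla u$ and $A=\nabla^2\tilde f$, this gives
$$Du=\tfrac12\mathcal Lu-\tfrac12|v|^2,\qquad Dv=\tfrac12\mathcal Lv+Av,\tag{14}$$
where $D$ and $\mathcal L$ act componentwise.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of vector fields in $L^2(p_s)$. By (14),
$$\dot H=-\tfrac12I,\qquad\dot I=-J+2\langle v,Av\rangle,\qquad\dot{\mathcal V}=-I-\mathrm{Cov}(u,|v|^2).$$
We have $\|A\|_{\rm op}\le b$. The Poincaré inequality gives $\mathrm{Var}|v|^2\le16b^2\kappa I$, so $\mathrm{Cov}(u,|v|^2)\le\mathcal V+4b^2\kappa I$. This proves (12).

**Frequency.** For each component, $D\nabla v_i=\nabla Dv_i-(\nabla w)\nabla v_i$, and $\|\nabla w\|_{\rm op}\le b$. Integrating by parts, so that $A$ is never differentiated, we obtain
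$$\dot J\le-2\langle\mathcal Lv,Dv\rangle+2bJ=-\|\mathcal Lv\|^2-2\langle\mathcal Lv,Av\rangle+2bJ.$$
Let $R=\mathcal Lv+Nv$. Since $\langle\mathcal Lv,v\rangle=-J$, we have $\|R\|^2=\|\mathcal Lv\|^2-NJ$. Hence
$$I\dot N=\dot J-N\dot I\le-\|R\|^2-2\langle R,Av\rangle+2bJ\le\|Av\|^2+2bJ\le b^2I+2bJ,$$
which is (13). ∎

The first consequence is that a large entropy forces a total variation error close to 1. The passage through varentropy follows Salez [11]. The geometric decay in (16) is of a known kind [6, 8], and we include its short proof.

**Lemma 3 (Varentropy and total variation).** *There is $\theta<1$, depending only on $\alpha,\beta,\varepsilon$, such that for all $n$*
$$\mathcal V(p_n|q_n)\le CH_n,\qquad H_n\le\frac C{1-\mathrm{err}_n},\tag{15}$$
$$H_{2n+2}\le\theta H_{2n}.\tag{16}$$

*Proof.* By (12), $\dot I\le2bI$. Thus
$$I(n+1)\le e^{2b}\int_n^{n+1}I\,d\tau=2e^{2b}(H_n-H_{n+1}).\tag{17}$$
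Integrating the last inequality in (12) gives
$$\mathcal V(n)\le e\,\mathcal V(n+1)+2e(1+4b^2\kappa)H_n.$$
Since $\mathcal V(n+1)\le\kappa I(n+1)$, the first bound in (15) follows from (17).

If $H_n>0$, Chebyshev's inequality now gives
$$1-\mathrm{err}_n=\mathbb E_{p_n}\min(1,e^{-u_n})\le p_n(u_n\le H_n/2)+e^{-H_n/2}\le\frac{4\mathcal V(n)}{H_n^2}+e^{-H_n/2}\le\frac C{H_n}.$$

Finally, $q_{2n+2}=\nu$. By (6) and (17), $H_{2n+2}\le\alpha^{-1}e^{2b}(H_{2n}-H_{2n+2})$, which proves (16). ∎

We can now bound the entropy from below. The idea is that the algorithm dissipates quickly only at high frequency, while the Hessian bounds limit how much entropy high frequencies can hold.

**Theorem 2 (Backward uniqueness).** *Under (A), if $H_0>0$, then for every $n\ge0$*
$$H_n\ge H_0\exp\!\Big(-Ce^{Cn}\big(1+\sqrt{d/H_0}\big)\Big).\tag{18}$$

*Proof.* We first find a time at which $I$ is large and $N$ is moderate. By (16),
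$$K:=\int_0^2I\,d\tau=2(H_0-H_2)\ge2(1-\theta)H_0.$$
The set $S=\{\tau\in[0,2]:I(\tau)\ge K/4\}$ is compact, and $\int_SI\ge K/2$. Let $\tau_*$ minimize $N$ on $S$, and put $N_*=N(\tau_*)$. Since $J\le-\dot I+2bI$,
$$\frac{N_*K}2\le\int_0^2J\,d\tau\le I(0)+2bK.\tag{19}$$

If $0\notin S$, this gives $N_*\le\frac12+4b$. If $0\in S$, then $N_*I(0)\le J(0)\le4b^2d$. Multiplying (19) by $N_*$ then gives $N_*^2\le8b^2d/K+4bN_*$, so $N_*\le4b+b\sqrt{8d/K}$. In either case,
$$M_*:=N_*+2b\le C\big(1+\sqrt{d/H_0}\big).$$

Now let $M=N+2b$. As long as $I>0$, (12) and (13) give, off the integers,
$$\dot M\le2bM,\qquad-\frac d{d\tau}\log I\le M.$$
Both $M$ and $I$ are continuous across the integers. Starting from $\tau_*$, we obtain $M(\tau)\le M_*e^{2b\tau}$ and, since $2b\ge1$,
$$I(\tau)\ge\frac K4\exp(-M_*e^{2b\tau}).$$
This bound prevents $I$ from reaching zero, so it holds for all $\tau\ge\tau_*$. Consequently
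$$H_n\ge\frac12\int_{n+2}^{n+3}I\,d\tau\ge\frac K8\exp\big(-M_*e^{2b(n+3)}\big),$$
which implies (18). ∎

**Theorem 3 (Cutoff for the algorithm).** *Assume (A) and let $\delta\in(0,\frac12)$. Then*
$$n_{\rm mix}(\delta)-n_{\rm mix}(1-\delta)\le\Big\lceil3\Big(2+\frac{\sqrt{\beta/\alpha}}{\alpha\varepsilon}\Big)\log\frac1\delta\Big\rceil.\tag{20}$$
*If $H_0\ge C/\delta^2$, then*
$$\frac1C\log\Big(\frac{\log H_0}{1+\sqrt{d/H_0}}\Big)-C\le n_{\rm mix}(1-\delta)\le n_{\rm mix}(\delta)\le C\log H_0.\tag{21}$$
*In particular, the algorithm has cutoff along every sequence of problems with*
$$\frac{H_0\log^2H_0}d\to\infty.\tag{22}$$
*There is a sequence satisfying (A), with $d\to\infty$, for which this ratio has a positive limit and there is no cutoff.*

*Proof.* The bound (20) is Lemma 1.

Put $\omega=\log H_0/(1+\sqrt{d/H_0})$. By (18), $H_n\ge\sqrt{H_0}$ whenever $Ce^{Cn}\le\omega/2$. If $H_0\delta^2$ is large enough, (15) then forces $\mathrm{err}_n>1-\delta$. This proves the lower bound in (21). The upper bound follows from (16) and Pinsker's inequality, since $\delta^{-2}\le H_0$.

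Condition (22) implies $H_0\to\infty$, and hence
$$\omega\ge\tfrac12\min\Big\{\log H_0,\ \sqrt{H_0\log^2H_0/d}\Big\}\to\infty.$$
The mixing times diverge while the window stays bounded, so there is cutoff.

For the last claim take $\varepsilon=1$ and
$$\mu=\gamma_1,\qquad\nu(y)=\gamma_2(y)\prod_{i=1}^d(1+\eta\sin ky_i),\qquad\eta=\frac1{8k^2},\quad k\ge1.$$
The second derivative of $\log(1+\eta\sin ky)$ is at most $\eta k^2/(1-\eta)^2<\frac14$ in absolute value. So (A) holds with $\alpha=\frac14$ and $\beta=1$. Here $p_0=\gamma_2$ and $p_1=\gamma_1$, and a Gaussian integral gives
$$q_1(x)=\gamma_1(x)\prod_{i=1}^d\big(1+\eta e^{-k^2/2}\sin kx_i\big).$$

For large $d$, choose $k$ so that $\eta e^{-k^2/2}=d^{-1/2}$. Then $k^2\sim\log d$ and
$$H_0\sim\frac{d\eta^2}4\sim\frac d{256\log^2d}.$$
The ratio in (22) tends to $1/256$, and $\mathrm{err}_0\to1$ by (15).

Under $p_1$, the sum $u_1=-\sum_i\log(1+d^{-1/2}\sin kx_i)$ converges in law to $\mathcal N(\frac14,\frac12)$ by the Lindeberg theorem. Thus $\mathrm{err}_1=\mathbb E_{p_1}(1-e^{-u_1})_+$ has a limit in $(0,1)$. For small fixed $\delta$ and large $d$, we get $n_{\rm mix}(1-\delta)=1$ and $n_{\rm mix}(\delta)\ge2$. There is no cutoff. ∎

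### 3.3. Cutoff for the flow

For the flow, a spectral gap alone does not bound the window.

**Remark 3.** Let $\nu$ be uniform on $Y=\{0,1\}$, let $c(x,y)=\varepsilon ry$ with $r$ large, and let $\pi_0\propto e^{-c/\varepsilon}\mu\otimes\nu$. Every $\pi(t)$ is a product measure, so its gap is 1. Solving (3) gives $\mathrm{err}(t)=\frac12\tanh(re^{-t}/2)$. Hence $t_{\rm mix}(\frac34)=0$, while $t_{\rm mix}(\frac14)=\log(r/\log3)$ is unbounded.

Under (A), we obtain the window from a converse to the varentropy bound in (15). The proof starts from Cordero-Erausquin's transport proof of the logarithmic Sobolev inequality [26]. As in [27], it keeps a Hessian remainder by means of Caffarelli's theorem.

**Lemma 4 (Entropy is bounded by varentropy).** *If $\pi$ is admissible with $\pi^X=\mu$, and $\rho=\pi^Y$, then $H(\rho|\nu)\le C\,\mathcal V(\rho|\nu)$.*

*Proof.* We have $\rho=e^{-W}$ with $W=\Psi-\Phi^\sharp$, so $-b\le\nabla^2W\le b$. Caffarelli's theorem [20, Theorem 1] states that the optimal map between smooth densities $e^{-W}$ and $e^{-V}$ with $\nabla^2W\le b$ and $\nabla^2V\ge\alpha$ is $\sqrt{b/\alpha}$-Lipschitz. Write this map as $y-\xi(y)$. The matrix $\nabla\xi$ is symmetric.

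With $u=V-W$, the change of variables formula gives, almost everywhere,
$$u(y)=V(y)-V(y-\xi)+\log\det(\mathrm{Id}-\nabla\xi).$$
Since $b\ge\alpha$, Taylor's formula gives $\log z\le z-1-\frac\alpha{2b}(z-1)^2$ for $0<z\le\sqrt{b/\alpha}$. Together with the strong convexity of $V$, this yields
$$u\le\nabla V\cdot\xi-\operatorname{div}\xi-\frac\alpha{2b}\big(b|\xi|^2+\|\nabla\xi\|_{\rm HS}^2\big).\tag{23}$$

Put $B=\mathbb E_\rho[b|\xi|^2+\|\nabla\xi\|_{\rm HS}^2]$ and $\zeta=\nabla W\cdot\xi-\operatorname{div}\xi$. Integration by parts gives
$$\mathbb E_\rho\zeta=0,\qquad\mathbb E_\rho[\nabla u\cdot\xi]=\mathbb E_\rho[u\zeta],\qquad\mathbb E_\rho\zeta^2=\mathbb E_\rho\big[\|\nabla\xi\|_{\rm HS}^2+\xi\cdot\nabla^2W\xi\big]\le B.$$
These identities extend to Lipschitz $\xi$ by mollification, since $\rho$ has moments of all orders. Integrating (23) against $\rho$, we conclude that
$$H(\rho|\nu)\le\mathrm{Cov}_\rho(u,\zeta)-\frac\alpha{2b}B\le\sqrt{\mathcal V(\rho|\nu)B}-\frac\alpha{2b}B\le\frac b{2\alpha}\mathcal V(\rho|\nu).\qquad∎$$

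**Theorem 4 (Cutoff for the flow).** *Under (A), the flow has a global solution through admissible couplings, and*
$$e^{-Ct}H_0\le F(t)\le e^{-t/C}H_0,\qquad t_{\rm mix}(\delta)-t_{\rm mix}(1-\delta)\le C\log\frac1\delta\tag{24}$$
*for $\delta\in(0,\frac12)$. Along a sequence of problems, it has cutoff if and only if $H_0\to\infty$. In that case its mixing times have order $\log H_0$.*

*Proof.* **Construction.** Let $\mathcal T\Psi=V+(U+\Psi^\sharp)^\sharp$, which maps $\mathcal C$ to itself by (8). For $\Psi_t=\Psi_0-h_t$, equation (3) reads $\partial_t\Psi_t=\mathcal T\Psi_t-\Psi_t$, or
$$\Psi_t=e^{-t}\Psi_0+\int_0^te^{s-t}\,\mathcal T\Psi_s\,ds.\tag{25}$$
Use the norm $\sup_y|\Psi(y)|/(1+|y|^2)$. The convex sets $\mathcal C_r=\{\Psi\in\mathcal C:|\nabla\Psi(0)|\le r\}$ are complete for this norm.

Under the density proportional to $e^{x\cdot y-\Psi(y)}$, we have $\mathbb E[(\nabla\Psi(Y)-x)\cdot Y]=d$. Strong convexity then gives
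$$\mathbb E|Y|^2\le2d/a+|x-\nabla\Psi(0)|^2/a^2.$$
Differentiating $\Psi\mapsto\Psi^\sharp$ along segments and using this bound shows that $\mathcal T$ is Lipschitz on each $\mathcal C_r$. The same bound at $x=0$ shows that $\mathcal T\mathcal C_r\subset\mathcal C_{\ell(1+r)}$, where $\ell$ depends on the problem but not on $r$.

Take $r=1+2|\nabla\Psi_0(0)|$. The right side of (25) is a convex combination, and it preserves continuous paths in $\mathcal C_r$ on $[0,1/(4\ell)]$. Picard iteration gives a unique solution among such paths. The length of this interval does not depend on $\Psi_0$, so the solution is global. Each $\Psi_t$ is smooth by (25), because the derivatives of $\Phi^\sharp$ of each order at least two are bounded uniformly over $\Phi\in\mathcal C$.

**Dissipation.** Let $u=\log(\rho_t/\nu)$. It grows at most quadratically, and the moments of $\pi(t)$ are bounded, locally uniformly in $t$. The de Bruijn identity of [17, Theorem 2] therefore applies:
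$$\dot F=-\mathcal E_{\pi(t)}(u).$$
By Lemma 1 and (4),
$$\frac{\mathcal V(\rho_t|\nu)}{1+\Lambda}\le\mathcal E_{\pi(t)}(u)\le\mathcal V(\rho_t|\nu).$$
Apply Lemma 4 to $\pi(t)$, and apply (15) with $n=0$ to the algorithm started from $\pi(t)$. We obtain
$$\frac FC\le-\dot F\le CF,\qquad2\,\mathrm{err}(t)^2\le F(t)\le\frac C{1-\mathrm{err}(t)}.\tag{26}$$

**Mixing times.** The first part of (24) follows by integration. At time $t_{\rm mix}(1-\delta)$ we have $F\le C/\delta$. After a further time $C\log(1/\delta)$ we have $F\le2\delta^2$, and hence $\mathrm{err}\le\delta$. This bounds the window. Similarly,
$$t_{\rm mix}(1-\delta)\ge\frac1C\log\frac{\delta H_0}C,\qquad t_{\rm mix}(\delta)\le C\log\Big(1+\frac{H_0}{\delta^2}\Big).$$
If $H_0\to\infty$, there is therefore cutoff at a time of order $\log H_0$.

If $H_0$ is bounded along a subsequence, then (7) keeps $\mathrm{err}(0)$ away from 1 along it. Thus $t_{\rm mix}(1-\delta)=0$ there for small $\delta$, and there is no cutoff. ∎

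**Remark 4.** The first inequality in (26) is a logarithmic Sobolev inequality in the sense of [17], with a constant we have not optimized. The second reverses it, and this is what makes the flow wait. On the last example of Theorem 3, the flow has cutoff at a time of order $\log d$, while the algorithm reaches any fixed accuracy in boundedly many steps.

## 4. Applications

We give two consequences for the number of iterations.

**Example 1 (Standardized marginals and fixed budgets).** Assume (A), with $\mu,\nu$ centered and
$$s:=\operatorname{tr}\mathrm{Cov}(\mu)\ge\operatorname{tr}\mathrm{Cov}(\nu).$$
This covers marginals whose coordinates have unit variance. It also covers the problem $\mu=\nu$ that enters the Sinkhorn divergence [28].

The triangle inequality gives $W_2(p_0,\nu)\ge\sqrt{s+\varepsilon d}-\sqrt s$. Since $s\le d/\alpha$, (6) yields
$$H_0\ge\frac d2\big(\sqrt{1+\alpha\varepsilon}-1\big)^2.$$
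Conversely, $W_2^2(p_0,\nu)\le Cd$, and
$$\|\nabla V\|_{L^2(p_0)}\le\sqrt{\beta d}+\beta W_2(p_0,\nu),\qquad\|\nabla\log p_0\|_{L^2(p_0)}^2\le d/\varepsilon.$$
So (6) also gives $H_0\le Cd$.

By Theorems 3 and 4, **both dynamics have cutoff along every such sequence with $d\to\infty$.** For fixed $\delta\in(0,1)$ and large $d$,
$$\frac{\log\log d}C\le n_{\rm mix}(\delta)\le C\log d,\qquad\frac{\log d}C\le t_{\rm mix}(\delta)\le C\log d.$$
For fixed $n$, (15) and (18) give $1-\mathrm{err}_n=O(1/d)$. Any fixed iteration budget thus leaves the free marginal asymptotically singular to its target. This concerns the full distribution; low-dimensional statistics may be accurate much earlier.

**Example 2 (Stopping after one measurement).** The stopping heuristic of [17] assumes a logarithmic Sobolev inequality and small steps. Corollary 1 gives a rigorous rule for the ordinary algorithm from the gap alone. For even $n$,
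$$1-\mathrm{err}_n=\mathbb E_\nu\min\Big(1,\frac{d\pi_n^Y}{d\nu}\Big).$$
The density ratio is the one computed for the next half-step. The integrand lies in $[0,1]$, so a dimension-independent number of samples estimates it to fixed accuracy.

In either case of Lemma 1, once $\mathrm{err}_n\le\frac12$, a further $\lceil2(2+\Lambda)\log(1/\delta)\rceil$ half-steps give an error of at most $\delta$. No further measurement is needed.

## 5. Discussion

Under (A), the mechanism behind cutoff is thermodynamic. The variance of the chemical potential is at most a constant times its mean, the free energy. While the free energy is large, a single sample therefore distinguishes the free marginal from its target. Once it is of order one, geometric decay completes the relaxation in bounded time.

The flow and the algorithm differ in how quickly they can reach that point. The Dirichlet form of the flow is bounded by the variance, so the flow loses at most a fixed fraction of its free energy per unit time. The algorithm can damp an oscillation of wavenumber $k$ by a factor exponentially small in $k^2$ in one half-step. Under the Hessian bounds, such oscillations hold free energy of order at most $d/k^4$. Taking $k^2$ of order $\log d$ explains the threshold $d/\log^2d$.

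Two questions remain open. First, Theorem 3 does not locate the cutoff of the algorithm. When $H_0$ is proportional to $d$, we place it between the orders $\log\log d$ and $\log d$, and the Gaussian example attains the upper order. Closing the gap requires deciding whether the frequency can keep growing over successive bridges, as (13) permits. Second, our window bound covers Lipschitz costs and marginals satisfying only a Poincaré inequality, but our lower bound on the wait needs the quadratic cost and two-sided Hessian bounds. A backward uniqueness estimate for other costs would give cutoff criteria in terms of their data as well.
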